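# When Is a Gaussian Process Survival Prior Proper?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study priors for survival analysis in which the hazard is a baseline multiplied by a positive function of a centred Gaussian process. Fernández, Rivera and Teh proved that the random survival function tends to zero if the kernel is stationary with vanishing averages, the baseline dominates a Weibull hazard and the link is the sigmoid. We give a deterministic condition that is necessary and sufficient. It applies to every baseline, to stationary and non-stationary kernels, and to a class of links that includes the sigmoid, the probit and the softplus. The main step extends the majorizing measure theorem to boundedness outside a set of finite measure. We also give a sharp bound on the probability of an improper survival function, identify the kernels that give a proper prior for every proper baseline, and show that with such kernels properness holds for all covariate values at once.

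## 1 Introduction

A lifetime is often modelled through its hazard $\lambda$, from which the survival function is recovered as $S(t)=\exp(-\int_0^t\lambda)$. This describes a finite lifetime only if $S(t)\to0$, in which case $S$ is called *proper*. Otherwise a fraction $S(\infty)$ of the population never fails. Before using a prior on hazards, one should know whether it can produce such a fraction.

Fernández, Rivera and Teh [7] proposed the prior $\lambda(t)=\lambda_0(t)\sigma(l(t))$, where $\lambda_0$ is a baseline, $\sigma$ is the sigmoid and $l$ is a centred Gaussian process. Lifetimes are drawn by thinning a Poisson process, following [1], and properness means that this procedure stops. Their Proposition 1 states that $S$ is almost surely proper if $l$ is continuous and stationary with covariance $\kappa$, and
$$\int_0^t\kappa(s)\,ds=o(t),\qquad \lambda_0(t)\ge bt^{\alpha-1}\ \text{ for } t\ge1, \tag{1}$$
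for some $b,\alpha>0$. The same condition on $\kappa$ appears in the consistency study [8]. The result gives no converse and does not cover non-stationary kernels.

Several tools are available for the divergence of random integrals. Jeulin's lemma [12] (see also [19] and [17, Theorem 3.1]) treats positive integrable processes whose marginals agree in law up to scale. It implies that, for a stationary kernel, $\int_0^\infty\lambda_0=\infty$ is necessary and sufficient, so we claim no novelty for that case. However, marginal laws cannot settle the general problem: Section 4 contains processes with equal marginals and different answers. Criteria are also known for diffusions [13] and Lévy processes [6, 15], but they rely on the Markov property.

Two lines of work on general Gaussian processes are closer to ours. The first relates high minima to the minimal energy of the kernel [2]. In particular, a continuous process on a compact set can stay above every level exactly when this energy is positive [5, 10]. In that setting the paths are automatically bounded. The second is the characterisation of bounded Gaussian processes by Fernique [9] and Talagrand [18]. It controls the process at every index, whereas the finiteness of a cumulative hazard tolerates a random set of exceptional times.

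In this paper we characterise properness in terms of the kernel, the baseline and the link. We show that the prior is proper exactly when the variance grows slowly, or the correlations can be averaged to zero, or the standardised process spends an infinite time above every level. We then express the last property through the geometry of the kernel. To our knowledge, neither this characterisation (Proposition 1) nor the boundedness criterion behind it (Proposition 3) was known.

## 2 Model

Let $\mathbb R^+=[0,\infty)$. We consider the prior
$$l\sim\mathcal{GP}(0,K),\qquad \Lambda(t)=\int_0^t\lambda_0(s)\sigma(l(s))\,ds,\qquad S(t)=e^{-\Lambda(t)},$$
under the following standing assumptions.

- The baseline $\lambda_0\ge0$ is locally integrable. We write $\Lambda_0(t)=\int_0^t\lambda_0$.
- The paths of $l$ are right-continuous, and $v(t)=K(t,t)^{1/2}$ is locally bounded. Every continuous centred Gaussian process qualifies.
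- The link $\sigma:\mathbb R\to(0,\infty)$ is non-decreasing, and there is $p\ge0$ with $\sigma(2x)\le2^p\sigma(x)$ for all $x\ge0$. This growth condition holds for every bounded link and for the softplus $\log(1+e^x)$.

Time is measured by $\mu(dt)=w(t)\,dt$, where $w=\lambda_0$ if $\sigma$ is bounded and $w=\lambda_0\,\sigma(v)$ otherwise. Since $\sigma(yx)\le(2y)^p\sigma(x)$ for $x\ge0$ and $y\ge1$, in both cases there are positive constants $C$ and $c_\eta$ such that
$$\lambda_0\,\sigma(yv)\le C(1+|y|)^pw\quad(y\in\mathbb R),\qquad \lambda_0\,\sigma(\eta v)\ge c_\eta w\quad(\eta>0). \tag{2}$$
If $\mu$ is finite, the first bound gives $\mathbf E\Lambda(\infty)<\infty$, so $S$ is almost surely improper. From now on we assume $\mu(\mathbb R^+)=\infty$.

Let $u(t)=l(t)/v(t)$, with $u(t)=0$ where $v(t)=0$. Writing $\|\cdot\|$ for the norm of $L^2(\mathbf P)$, set
$$\rho(s,t)=\mathbf E\,u(s)u(t),\qquad d(s,t)=\|u(s)-u(t)\|,\qquad B(t,\varepsilon)=\{s:d(s,t)\le\varepsilon\}.$$
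These objects are determined by $K$, and $d\le2$. Let $H$ be the closed linear span of the variables $l(t)$. Almost sure convergence in a Gaussian space implies convergence in $L^2$, so $t\mapsto l(t)$ is right-continuous in $H$. Hence $H$ is separable and $v,\rho,d$ are Borel functions.

We need four quantities. With $\varphi(x)=\sqrt{\log(1/x)}$, define
$$I(c)=\int_0^\infty\lambda_0(t)\,\sigma(-cv(t))\,dt,\qquad e_n=\inf_{\nu\le\mu/n}\iint\rho(s,t)\,\nu(ds)\,\nu(dt),$$
$$r(t)=\inf\{\varepsilon>0:\mu(B(t,\varepsilon))\ge1\},\qquad \gamma=\inf_m\ \sup_{t\ge0}\int_{r(t)}^2\varphi\big(m(B(t,\varepsilon))\big)\,d\varepsilon .$$
Here $\nu$ and $m$ range over Borel probability measures on $\mathbb R^+$. Note that $r\le2$ and $|r(s)-r(t)|\le d(s,t)$. We use the convention $e^{-c/0}=0$, and $\Phi$ is the standard normal distribution function. Our main result is the following proposition, whose proof is in Appendix A.

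**Proposition 1.** *We have $S(t)\to0$ with probability 1 if and only if at least one of the following conditions holds.*

- **(C1)** $I(c)=\infty$ *for every* $c>0$.
- **(C2)** $e_n=0$ *for every* $n\ge1$.
- **(C3)** $\int e^{-c/r(t)^2}\mu(dt)=\infty$ *for every* $c>0$.
- **(C4)** $\gamma=\infty$.

*If none of them holds and $c_*=\inf\{c>0:I(c)<\infty\}$, then*
$$0<\mathbf P(S(\infty)>0)\le\Phi(-c_*)\le1/2 .$$

Condition (C1) says that the variance grows slowly relative to the baseline. Condition (C2) says that the correlations average to zero over large sets. Conditions (C3) and (C4) describe the fluctuations of $u$ at the scale $r(t)$ and above that scale, respectively. Section 4 shows that no condition can be dropped and that the bound $\Phi(-c_*)$ is attained. Under the hypotheses of [7], both (C1) and (C2) hold.

### 2.1 Adding covariates

The covariate model of [7] replaces $l(t)$ by
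$$l(t,X)=l_0(t)+\sum_{j=1}^qX_jl_j(t),\qquad X\in\mathbb R^q,$$
where the $l_j\sim\mathcal{GP}(0,K_j)$ are independent. We assume that each $l_j$ satisfies the standing assumptions, and write $S_X$ for the survival function. Proposition 1 applies to each fixed $X$. As in [7], this leaves a null set that depends on $X$.

We say that a kernel *has a trend* if there are times $t_k$ such that $v(t_k)\to\infty$ and $\rho(t_j,t_k)\to1$ as $j,k\to\infty$. The next result is proved in Appendix B.

**Proposition 2.**

*(a) Suppose that none of $K_0,\dots,K_q$ has a trend and that $\Lambda_0(\infty)=\infty$. Then, with probability 1, $S_X(t)\to0$ for all $X\in\mathbb R^q$ simultaneously.*

*(b) Suppose that $K$ has a trend and $\sigma$ is the sigmoid. Then there is a baseline with $\Lambda_0(\infty)=\infty$ for which $\mathbf P(S(\infty)>0)=1/2$.*

Thus, for the sigmoid, a kernel gives a proper prior with every proper baseline if and only if it has no trend. A kernel with bounded variance has no trend. Neither has a kernel with $\rho(s,t)\to0$ as $t\to\infty$ for each $s$. This covers Brownian motion, fractional Brownian motion and integrated Brownian motion.

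## 3 Boundedness outside a set of finite measure

Conditions (C3) and (C4) come from the following result.

**Proposition 3.** *The following are equivalent.*

1. *We have $\gamma<\infty$, and $\int e^{-c/r^2}d\mu<\infty$ for some $c>0$.*
2. *There is a finite random variable $\Xi$ with $\int\mathbf P(|u(t)|>\Xi)^{1/2}\mu(dt)<\infty$.*
3. *For some $x\in\mathbb R$, the event $\mu\{t:u(t)>x\}<\infty$ has positive probability.*

If $\mu$ is Lebesgue measure and $u$ is constant on each interval $[n,n+1)$, then $r=0$ and we recover the Fernique–Talagrand criterion for unit-variance sequences.

Statement 2 gives $\mathbf E\,\mu\{|u|>\Xi\}<\infty$, so it implies statement 3 for any $x$ with $\mathbf P(\Xi\le x)>0$. The other two implications are proved below.

### 3.1 Poisson augmentation scheme

To prove $3\Rightarrow1$ we observe $u$ at the points of a Poisson process. This turns a set of finite measure into a finite set. We use two known results on a centred Gaussian family with variances at most 1.

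- **Concentration** [4, Theorem 5.8]. If the family is finite, its maximum $W$ satisfies $\mathbf P(W\le\mathbf EW-y)\le e^{-y^2/2}$ for $y\ge0$.
- **Majorizing measures** [18]. If the index set $\Gamma$ is countable and $\mathbf E\sup_\Gamma u<\infty$, there is a probability measure $m_\Gamma$ on $\Gamma$ such that $\int_0^2\varphi(m_\Gamma(B(g,\varepsilon)))\,d\varepsilon\le C_0\,\mathbf E\sup_\Gamma u$ for all $g\in\Gamma$. The constant $C_0$ is universal.

The task is then to pass from the Poisson points back to all of $\mathbb R^+$. Step 2 below adapts the ghost sample device of Vapnik and Chervonenkis.

*Proof of $3\Rightarrow1$.*

**Step 1: a majorizing measure on the sample.** Let $G$ and $G'$ be Poisson processes with intensity $\mu$, independent of each other and of $l$, and let $\Gamma=G\cup G'$. Given $l$, if $\mu\{u>x\}<\infty$ then almost surely only finitely many points of $\Gamma$ lie in $\{u>x\}$. Hence $\sup_\Gamma u<\infty$ with positive probability. So, for some integer $L\ge1$, the event
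$$\mathcal E=\Big\{\mathbf P\big(\sup\nolimits_\Gamma u\le L\mid\Gamma\big)\ge1/L\Big\},$$
which depends only on $\Gamma$, has positive probability.

Fix a configuration $\Gamma$ in $\mathcal E$. Concentration, applied to its finite subsets, gives $\mathbf E\sup_\Gamma u\le L+\sqrt{2\log L}$. Put $M=C_0(L+\sqrt{2\log L})$. We obtain a probability measure $m_\Gamma$ such that, for all $g\in\Gamma$,
$$\int_0^2\varphi\big(m_\Gamma(B(g,\varepsilon))\big)\,d\varepsilon\le M,\qquad m_\Gamma(B(g,\varepsilon))\ge e^{-M^2/\varepsilon^2}\quad(0<\varepsilon\le2). \tag{3}$$
The second bound follows from the first because the integrand is non-increasing.

Points of $\Gamma$ at mutual distances greater than $\varepsilon/2$ have disjoint balls of radius $\varepsilon/4$. Taking a maximal family of such points, we see that $\Gamma$ can be partitioned into at most $e^{16M^2/\varepsilon^2}$ cells of diameter at most $\varepsilon$.

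**Step 2: most times are close to the sample.** Let $\delta(t)=\inf_{g\in G}d(t,g)$. Given $\Gamma$, its points are assigned to $G$ or $G'$ by independent fair coins. A point $g\in G'$ with $\delta(g)>\varepsilon$ lies in a cell that contains no point of $G$. A cell with $j$ points therefore contributes at most $j2^{-j}\le1$ such points in expectation, and an infinite cell contributes none. So on $\mathcal E$,
$$\mathbf E\big[\#\{g\in G':\delta(g)>\varepsilon\}\mid\Gamma\big]\le e^{16M^2/\varepsilon^2}.$$
Put $a=64M^2+4$ and group the points according to $2^{-k}<\delta(g)\le2^{1-k}$. On $\mathcal E$ we get
$$\mathbf E\Big[\sum_{g\in G'}e^{-a/\delta(g)^2}\,\Big|\,\Gamma\Big]\le\sum_{k\ge0}e^{16M^24^k}e^{-a4^{k-1}}=\sum_{k\ge0}e^{-4^k}<\infty .$$
By Campbell's theorem [14, Section 3.2], if $0\le f\le1$ and $\int f\,d\mu=\infty$, then $\sum_{g\in G'}f(g)=\infty$ almost surely. Applying this conditionally on $G$, we find that almost surely on $\mathcal E$,
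$$\int e^{-a/\delta(t)^2}\mu(dt)<\infty. \tag{4}$$
Fix one realisation $G\subset\Gamma$, with $G$ non-empty, for which (3) and (4) hold. The rest of the proof is deterministic.

**Step 3: the integral converges.** Let $r(t)>0$ and $c=36a$. If $\delta(t)\ge r(t)/6$, then $e^{-c/r(t)^2}\le e^{-a/\delta(t)^2}$. Otherwise $B(t,r(t)/3)$ contains $B(g,r(t)/6)$ for some $g\in G$, and (3) gives
$$e^{-c/r(t)^2}\le e^{-36M^2/r(t)^2}\le m_\Gamma\big(B(t,r(t)/3)\big).$$
In view of (4), it is enough to bound
$$\int_{\{r>0\}}m_\Gamma\big(B(t,r(t)/3)\big)\,\mu(dt)=\int\mu\{t:r(t)>0,\ d(s,t)\le r(t)/3\}\,m_\Gamma(ds).$$
If $t$ belongs to the set on the right, then $r(s)\ge2r(t)/3>0$, and so $d(s,t)\le r(s)/2$. By the definition of $r(s)$, this set has measure less than 1. The integral is therefore at most 1.

**Step 4: $\gamma$ is finite.** The measure $\chi(dt)=e^{-a/\delta(t)^2}\mu(dt)$ is finite by (4). Let $z=1+\chi(\mathbb R^+)$ and $m=(m_\Gamma+\chi)/z$, and fix $t$.

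For $g\in G$ and $\varepsilon>d(t,g)$, the ball $B(t,\varepsilon)$ contains $B(g,\varepsilon-d(t,g))$. Using (3) and letting $d(t,g)$ decrease to $\delta(t)$, we obtain
$$\int_{\delta(t)}^2\varphi\big(m_\Gamma(B(t,\varepsilon))\big)\,d\varepsilon\le M .$$

Now suppose $r(t)<\varepsilon'\le\varepsilon<\delta(t)$. Then $\mu(B(t,\varepsilon'))\ge1$, and $\delta\ge\delta(t)-\varepsilon'$ on this ball. Letting $\varepsilon'$ decrease to $r(t)$ gives
$$\chi(B(t,\varepsilon))\ge\exp\Big(-\frac{a}{(\delta(t)-r(t))^2}\Big).$$
This range of $\varepsilon$ has length $\delta(t)-r(t)$. Adding the two ranges,
$$\int_{r(t)}^2\varphi\big(m(B(t,\varepsilon))\big)\,d\varepsilon\le M+\sqrt a+2\sqrt{\log z},$$
and the right side does not depend on $t$. ∎

### 3.2 Approximation scheme

To prove $1\Rightarrow2$ we approximate $u(t)$ by its averages over balls. This is the classical method of Garsia, Rodemich and Rumsey and of Fernique (see [16, Chapter 11]). Here we stop at the scale $r(t)$ and estimate the remainder separately for each $t$.

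*Proof of $1\Rightarrow2$.* Choose $m$ and $M<\infty$ such that $\int_{r(t)}^2\varphi(m(B(t,\varepsilon)))\,d\varepsilon\le M$ for all $t$. Put $\varepsilon_k=2^{1-k}$ and $B_k(t)=B(t,\varepsilon_k)$, so that $B_0(t)=\mathbb R^+$. Let $n(t)$ be the least $k\ge0$ with $\varepsilon_k<4r(t)$, and let $n(t)=\infty$ if $r(t)=0$. For $1\le k\le n(t)$ we have $\varepsilon_{k+1}\ge r(t)$. Comparison with the integrals over $[\varepsilon_{k+1},\varepsilon_k]$ gives
$$\sum_{1\le k\le n(t)}\varepsilon_k\,\varphi\big(m(B_k(t))\big)\le2M. \tag{5}$$
In particular these balls have positive mass, and for integers $0\le k\le n(t)$ we may define
$$U_k(t)=\frac1{m(B_k(t))}\int_{B_k(t)}u\,dm .$$
This variable belongs to $H$, and $\|u(t)-U_k(t)\|\le\varepsilon_k$. The variable $U_0$ does not depend on $t$.

With the convention $0/0=0$, let
$$Y=\iint\exp\Big(\frac{(u(s)-u(s'))^2}{4d(s,s')^2}\Big)m(ds)\,m(ds').$$
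Then $Y\ge1$ and $\mathbf EY\le\sqrt2$. For $s\in B_k(t)$ and $s'\in B_{k-1}(t)$ we have $d(s,s')\le3\varepsilon_k$, so Jensen's inequality yields
$$\exp\Big(\frac{(U_k(t)-U_{k-1}(t))^2}{36\varepsilon_k^2}\Big)\le\frac{Y}{m(B_k(t))^2}.$$
Hence $|U_k(t)-U_{k-1}(t)|\le6\varepsilon_k\big(\sqrt{\log Y}+\sqrt2\,\varphi(m(B_k(t)))\big)$. Summing and using (5), for all $k\le n(t)$,
$$|U_k(t)|\le\Xi_0:=|U_0|+12\sqrt{\log Y}+12\sqrt2\,M .$$

Set $\Xi=\Xi_0+8\sqrt c$. If $r(t)=0$, then $U_k(t)\to u(t)$ in $L^2$, so $|u(t)|\le\Xi_0$ almost surely. If $r(t)>0$, then $u(t)-U_{n(t)}(t)$ is centred Gaussian with standard deviation less than $4r(t)$, and
$$\mathbf P(|u(t)|>\Xi)\le\mathbf P\big(|u(t)-U_{n(t)}(t)|>8\sqrt c\big)\le2e^{-2c/r(t)^2}.$$
Therefore $\int\mathbf P(|u(t)|>\Xi)^{1/2}\mu(dt)\le\sqrt2\int e^{-c/r^2}d\mu<\infty$. ∎

## 4 Examples

In this section $\sigma$ is the sigmoid, and $Z,Z_0,Z_1,\dots$ are independent standard normal variables.

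### 4.1 Synthetic kernels

Take $\lambda_0=1$. Each process in the table satisfies exactly one of the four conditions.

| $l(t)$ | $I(c)$, $c>0$ | $e_n$ | $r$ | $\gamma$ | Condition |
|---|---|---|---|---|---|
| $Z$ | $\infty$ | $1$ | $0$ | $0$ | (C1) |
| $(1+t)(-1)^{\lfloor t\rfloor}Z$ | finite | $0$ | $0$ | finite | (C2) |
| $(1+t)(Z+Z_{\lfloor2t\rfloor})/\sqrt2$ | finite | $\ge1/2$ | $1$ | $0$ | (C3) |
| $(1+t)(Z+Z_{\lfloor t\rfloor})/\sqrt2$ | finite | $\ge1/2$ | $0$ | $\infty$ | (C4) |

In the second row $u$ takes the two values $\pm Z$, each on a set of infinite measure. In the last two rows $\rho\ge1/2$, and $\mathbb R^+$ splits into infinitely many blocks of diameter 0 at mutual distance 1. The blocks have measure $1/2$ in the third row and measure 1 in the fourth.

The last three processes give proper priors. They have the same marginals as $(1+t)Z$, for which $S$ is improper with probability $1/2$.

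In the last row, replace $(Z_n)$ by any centred Gaussian sequence $(Y_n)$ with unit variances, independent of $Z$. Conditions (C1)–(C3) still fail. By Propositions 1 and 3, the prior is almost surely proper exactly when $\sup_nY_n=\infty$ almost surely. Any criterion for properness must therefore decide the boundedness of all such sequences, which explains the appearance of majorizing measures.

### 4.2 Kernels used in practice

**Slowly growing variance.** Suppose $v(t)=o(\log\Lambda_0(t))$. For every $c>0$ we then have $\sigma(-cv(t))\ge1/(2\Lambda_0(t))$ for large $t$, so (C1) holds whatever the correlations are. This growth rate cannot be improved. For $l(t)=\varepsilon Z\log(1+\Lambda_0(t))$ with $\varepsilon>0$,
$$\Lambda(\infty)=\int_0^\infty\frac{dy}{1+(1+y)^{-\varepsilon Z}},$$
which is finite exactly when $Z<-1/\varepsilon$. Here $c_*=1/\varepsilon$, so the bound $\Phi(-c_*)$ is attained for every baseline.

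**Adding a linear kernel.** Let $l(t)=tZ+\xi(t)$, where $\xi$ is stationary and independent of $Z$, and let $\lambda_0$ be a Weibull hazard. Since $\sigma(x)\le e^x$, we have $\mathbf E[\Lambda(\infty)\mid Z]<\infty$ on $\{Z<0\}$. By Proposition 1, $S$ is improper with probability exactly $1/2$.

**Rescaled stationary kernels.** For this class the conditions take a familiar form.

**Proposition 4.** *Let $l=vu$, where $v>0$ is continuous and $u$ is a continuous stationary process with covariance $\kappa$ and $\kappa(0)=1$. Suppose that $\lambda_0(t)\ge bt^{\alpha-1}$ for $t\ge1$, with $b,\alpha>0$. Then $S(t)\to0$ almost surely if and only if (C1) holds, or $\int_0^t\kappa=o(t)$, or $\sup_{t\ge0}u(t)=\infty$ almost surely.*

*Proof.* We may assume $\alpha\le1$. For $t\ge1$, the uniform law $\nu_t$ on $[t,2t]$ then satisfies $\nu_t\le\mu/(b2^{\alpha-1}t^\alpha)$.

Let $F$ be the spectral measure of $\kappa$. Every probability measure $\nu$ satisfies $\iint\rho\,d\nu\,d\nu=\int|\hat\nu|^2dF\ge F\{0\}$. By dominated convergence, both $\int|\hat\nu_t|^2dF$ and $t^{-1}\int_0^t\kappa$ tend to $F\{0\}$. Hence $e_n=F\{0\}$ for all $n$, and (C2) is equivalent to $\int_0^t\kappa=o(t)$.

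It remains to show that statement 3 of Proposition 3 is equivalent to $\mathbf P(\sup u<\infty)>0$. The latter clearly implies the former. Conversely, on the event $\mu\{u>x\}<\infty$ we have $\nu_t\{u>x\}\to0$. By Birkhoff's theorem, $\nu_t\{u>x\}$ converges almost surely to $\theta=\mathbf P(u(s)>x\mid\mathcal I)$, where $\mathcal I$ is the invariant $\sigma$-field and $\theta$ does not depend on $s$. So $\mathbf P(\theta=0)>0$. Almost surely on $\{\theta=0\}$ we have $u(s)\le x$ for all rational $s$, and hence for all $s$. ∎

The hypothesis on $\kappa$ in (1) is thus exactly (C2). It is not needed when $v$ is constant, and it guarantees properness however fast $v$ grows.

## 5 Discussion

We have characterised when a centred Gaussian process prior on the hazard gives proper survival functions, for every baseline and without assuming stationarity. Random hyperparameters are handled by conditioning on them. Almost sure properness also passes to the posterior, which is absolutely continuous with respect to the prior. In practice, kernels without a trend are always safe, while a linear term in time can put half of the prior mass on improper survival functions.

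Some questions remain. For links that violate our growth condition, such as $e^x$, Proposition 1 applied to $\min(\sigma,1)$ gives a sufficient condition, but we do not obtain a necessary one. We have not treated processes with a general mean function. Finally, when all four conditions fail we bound the probability of an improper survival function sharply, but we do not compute it in general.

## A Proof of Proposition 1

*Proof.* Recall that $S(\infty)>0$ exactly when $\Lambda(\infty)<\infty$. In Steps 1–3 we assume $\mathbf P(\Lambda(\infty)<\infty)>0$ and show that all four conditions fail. Step 4 proves the converse.

**Step 1: (C1) fails and the upper bound holds.** This step uses the argument behind Jeulin's lemma, as presented in [17, 19]. Let $c\in\mathbb R$ satisfy $\mathbf P(\Lambda(\infty)<\infty)>\Phi(-c)$. Choose $L$ so that $A=\{\Lambda(\infty)\le L\}$ has $\mathbf P(A)>\Phi(-c)$. Since $\mathbf P(l(t)<-cv(t))\le\Phi(-c)$ for every $t$,
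$$L\ge\int_0^\infty\lambda_0(t)\,\mathbf E\big[\mathbf 1_A\sigma(l(t))\big]dt\ge\big(\mathbf P(A)-\Phi(-c)\big)I(c).$$
Hence $I(c)<\infty$. This applies to all large $c$, so (C1) fails.

We have also shown that $\mathbf P(\Lambda(\infty)<\infty)\le\Phi(-c)$ whenever $I(c)=\infty$. This is the case for $0<c<c_*$ by definition, and for $c<0$ by (2). Letting $c$ increase to $c_*$ gives the upper bound.

**Step 2: (C3) and (C4) fail.** By (2), for every $\eta>0$,
$$\mu\{u\ge\eta\}\le\Lambda(\infty)/c_\eta. \tag{6}$$
So statement 3 of Proposition 3 holds, and with it statement 1.

**Step 3: (C2) fails.** Fix $L$ such that $A=\{\Lambda(\infty)\le L\}$ has probability $\beta>0$. Since $I(c)<\infty$ for some $c$, we have $\mu\{v=0\}<\infty$. If $v(t)>0$, then $u(t)$ is standard normal and $\mathbf P(|u(t)|\le\beta/2)\le\beta/2$. Therefore
$$\mathbf E\big[\mathbf 1_A|u(t)|\big]\ge\beta^2/4 .$$
For every $t$, the Cauchy–Schwarz inequality bounds the positive part:
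$$\mathbf E\big[\mathbf 1_Au(t)_+\big]\le\eta+\mathbf P\big(A\cap\{u(t)\ge\eta\}\big)^{1/2}.$$
By (6), $\int\mathbf P(A\cap\{u(t)\ge\eta\})\,\mu(dt)\le L/c_\eta$.

Let $\nu\le\mu/n$ be a probability measure. Using $-u=|u|-2u_+$ and Jensen's inequality,
$$\Big\|\int u\,d\nu\Big\|\ge\mathbf E\Big[-\mathbf 1_A\int u\,d\nu\Big]\ge\frac{\beta^2}4\Big(1-\frac{\mu\{v=0\}}n\Big)-2\eta-2\Big(\frac L{c_\eta n}\Big)^{1/2}.$$
For $\eta=\beta^2/16$ and $n$ large, the right side is positive, and it does not depend on $\nu$. The square of the left side is $\iint\rho\,d\nu\,d\nu$. Hence $e_n>0$.

**Step 4: the converse.** Suppose that all four conditions fail. We shift the process downwards, a device familiar from one-sided exit problems [3]. We have three ingredients.

- There is $c>0$ with $I(c)<\infty$.
- Proposition 3 gives a finite $\Xi$ with $\int\mathbf P(|u(t)|>\Xi)^{1/2}\mu(dt)<\infty$.
- Lemma 1 below gives $\zeta\in H$ such that $h(t)=\mathbf E[\zeta u(t)]$ satisfies $\mu\{h<1\}<\infty$. Note that $|h|\le\|\zeta\|$.

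Choose $N>0$ with $\mathbf P(\Xi\le N-c)>0$, and put
$$\tilde l(t)=l(t)-N\,\mathbf E[\zeta l(t)].$$
This process has right-continuous paths. Almost surely, $\tilde l=v(u-Nh)$ almost everywhere.

Consider the random set $R=\{h<1\}\cup\{|u|>\Xi\}$. By (2) and the Cauchy–Schwarz inequality, for a finite constant $C'$,
$$\begin{aligned}\mathbf E\int_R\lambda_0\,\sigma(\tilde l)\,dt&\le C\int\mathbf E\Big[\big(1+N\|\zeta\|+|u(t)|\big)^p\,\mathbf 1\{t\in R\}\Big]\mu(dt)\\&\le C'\Big(\mu\{h<1\}+\int\mathbf P(|u(t)|>\Xi)^{1/2}\mu(dt)\Big)<\infty .\end{aligned}$$
On the event $\{\Xi\le N-c\}$, every $t\notin R$ satisfies $u(t)-Nh(t)\le-c$. On this event the integral over the complement of $R$ is at most $I(c)$. Hence $\int_0^\infty\lambda_0\,\sigma(\tilde l)\,dt<\infty$ with positive probability.

By the Cameron–Martin theorem [11, Chapter 14], the law of $\tilde l$ under $\mathbf P$ is the law of $l$ under the equivalent measure $\exp(-N\zeta-N^2\|\zeta\|^2/2)\,d\mathbf P$. Therefore $\mathbf P(\Lambda(\infty)<\infty)>0$. ∎

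The following lemma is a version of the minimal energy duality of [2], with an upper constraint on the measures.

**Lemma 1.** *If $e_n>0$, there is $\zeta\in H$ such that $\mu\{t:\mathbf E[\zeta u(t)]<1\}\le n$.*

*Proof.* Let $Q\subset H$ be the closure of the set of variables $\int u\,d\nu$, where $\nu\le\mu/n$ is a probability measure. The set $Q$ is non-empty, closed and convex, and its element $y_0$ of least norm has $\|y_0\|^2=e_n$. By the projection theorem, $\mathbf E[y_0y]\ge e_n$ for all $y\in Q$.

Put $\zeta=y_0/e_n$ and $h(t)=\mathbf E[\zeta u(t)]$. Then $\int h\,d\nu\ge1$ for every such $\nu$. If $\mu\{h<1\}>n$, we could choose $E\subset\{h<1\}$ with $n\le\mu(E)<\infty$. The normalised restriction of $\mu$ to $E$ would then be an admissible $\nu$ with $\int h\,d\nu<1$, a contradiction. ∎

## B Proof of Proposition 2

*Proof of (a).* We claim that almost surely there is an integer $M\ge0$ such that
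$$\int_0^\infty\lambda_0(t)\,\mathbf 1\Big\{\min_{0\le j\le q}l_j(t)\ge-M\Big\}dt=\infty. \tag{7}$$
Assume the claim. By independence and symmetry, it also holds for each of the $2^q$ families $(l_0,\pm l_1,\dots,\pm l_q)$. Given $X$, choose the signs to agree with those of its coordinates. On the corresponding set in (7) we have $l(t,X)\ge-M(1+\sum_j|X_j|)$. Since $\sigma$ is positive and non-decreasing, $S_X(\infty)=0$. Only finitely many null sets were discarded, so (a) follows.

Suppose that the claim fails with positive probability. Let $g_1<g_2<\cdots$ be an independent Poisson process with intensity $\lambda_0$. Where the claim fails, each set in (7) almost surely contains only finitely many of these points, so $\min_jl_j(g_k)\to-\infty$. By Fubini's theorem there are deterministic times $t_k$ and an event $A$ of positive probability, determined by the $l_j$, on which
$$\min_jl_j(t_k)\to-\infty. \tag{8}$$

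Let $v_j$ and $u_j$ be the standard deviation and the standardisation of $l_j$. Pass to a subsequence along which, for each $j$, one of the following holds:

- $v_j(t_k)$ is bounded;
- $v_j(t_k)\to\infty$, and $u_j(t_k)$ converges weakly in $L^2$ to some $z_j$.

Let $J$ be the set of indices of the second kind. For $j\in J$ we have $\|z_j\|<1$, since otherwise the convergence would be strong and $K_j$ would have a trend. Thus $y_{jk}=u_j(t_k)-z_j$ tends weakly to 0, and its variance tends to $\tau_j^2=1-\|z_j\|^2>0$. For each $k$, the variables $y_{jk}$, $j\in J$, are independent.

Choose $x$ so that $A'=A\cap\{z_j\ge-x\text{ for all }j\in J\}$ has positive probability. Let $D_k=\{y_{jk}>x\text{ for all }j\in J\}$. If $W$ is a bounded continuous function of finitely many variables $l_i(s)$, convergence of the covariance matrices gives
$$\mathbf E[W\mathbf 1_{D_k}]\to\mathbf E[W]\prod_{j\in J}\Phi(-x/\tau_j).$$
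Such variables approximate $\mathbf 1_{A'}$ in $L^1$, so $\mathbf P(A'\cap D_k)$ tends to some $\beta>0$. On $A'\cap D_k$ we have $l_j(t_k)>0$ for all $j\in J$.

The remaining variances are bounded, so there is $M\ge0$ with $\sum_{j\notin J}\mathbf P(l_j(t_k)<-M)\le\beta/2$ for all $k$. It follows that
$$\liminf_k\mathbf P\Big(A\cap\big\{\min_jl_j(t_k)\ge-M\big\}\Big)\ge\beta/2,$$
which contradicts (8). ∎

*Proof of (b).* Along a trend, $u(t_k)$ is Cauchy in $H$, so it converges to a standard normal variable $Z$. Also $t_k\to\infty$, because $v$ is locally bounded. Passing to a subsequence, we may assume
$$t_{k+1}>t_k+1,\qquad v(t_k)>k,\qquad\|u(t_k)-Z\|<2^{-k}.$$
By right-continuity in $H$, the last two inequalities persist on an interval $T_k=[t_k,t_k+\eta_k]$ with $0<\eta_k\le1$.

Take $\lambda_0=\sum_k\eta_k^{-1}\mathbf 1_{T_k}$. This baseline is locally integrable, $\Lambda_0(\infty)=\infty$, and $\mathbf E\int|u-Z|\,d\mu\le\sum_k2^{-k}<\infty$. Almost surely on $\{Z<0\}$ we therefore have $\mu\{u>Z/2\}<\infty$, and
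$$\Lambda(\infty)\le\mu\{u>Z/2\}+\sum_k\sigma(kZ/2)<\infty .$$
Hence $\mathbf P(S(\infty)>0)\ge1/2$, and Proposition 1 gives equality. ∎
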